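\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Skew}{Skew}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{Tr}
\def\bbR{\mathbb{R}}
\def\N{\mathcal{N}}
\def\B{\mathcal{B}}
\def\Op{\mathcal{O}_p}
\def\op{\mathrm{op}}

\title{A short proof of global convergence\\ for the landing algorithm on the orthogonal manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The landing algorithm of Ablin and Peyr\'e minimizes a function over orthogonal matrices without retractions.
Its existing convergence proofs first confine the iterates near the manifold, and then balance progress on the objective against progress on the constraint.
We give a simpler proof, based on a sign.
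With small steps and an orthogonal initial point, no singular value of an iterate ever falls below one.
The constraint violation is then controlled by the quadratic $\|X\|^2-p$, and the objective plus a weight decay term is a Lyapunov function.
One application of the descent lemma yields at once the confinement of the iterates, their distance to the manifold, and the convergence rate.
We recover the global convergence theorem of Ablin and Peyr\'e for fixed and for decreasing step-sizes, with better exponents, as well as the $O(1/k)$ rate obtained in later work.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f:\bbR^{p\times p}\to\bbR$ have a locally Lipschitz gradient. We are interested in the problem
\begin{equation}
\label{eq:problem}
\min_{X\in\Op}f(X),\qquad \Op\triangleq\{X\in\bbR^{p\times p}\mid XX^\top=I_p\}.
\end{equation}
Riemannian methods solve it with retractions, which can be costly when $p$ is large.
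The \emph{landing algorithm} of Ablin and Peyr\'e~\cite{AP} uses only matrix products. Given $\lambda>0$ and $X_0\in\Op$, it iterates
\begin{equation}
\label{eq:landing}
X_{k+1}=X_k-\eta_k\Lambda(X_k),\qquad \Lambda(X)\triangleq\big(\psi(X)+\lambda\Delta(X)\big)X,
\end{equation}
where $\psi(X)\triangleq\Skew(\nabla f(X)X^\top)$ and $\Delta(X)\triangleq XX^\top-I_p$.
Write $\N(X)\triangleq\frac14\|\Delta(X)\|^2$.
The main theorem of~\cite{AP} is the global convergence of~\eqref{eq:landing}, for every $\lambda>0$. It has two parts~\cite[Section~3.3]{AP}.
\begin{itemize}
\item[(A)] There are $\delta,C_1,C_2>0$ such that every fixed step-size $\eta\le\delta$ gives $\N(X_k)\le C_1\eta$ for all $k$, and $\inf_k\|\psi(X_k)\|^2\le C_2\sqrt\eta$.
\item[(B)] If $\eta_k=k^{-\alpha}$ with $\alpha\in(\frac12,1)$, and the iterates lie in a \emph{safe region} $\|\Delta(X)\|\le\varepsilon<1$, then $\N(X_k)=O(k^{-\alpha})$ and $\min_{j\le k}\|\psi(X_j)\|^2=O(k^{-\min(\alpha/2,\,1-\alpha)})$.
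\end{itemize}
The safe region is a standing assumption of the proofs in~\cite{AP}. We do not need it for (A), while (B) is false without it (Appendix~\ref{app:safe}).

Ablin and Peyr\'e conjectured that a small fixed step-size drives both $\psi(X_k)$ and $\N(X_k)$ to zero.
This was proved, with a rate $O(1/k)$, by Schechtman, Tiapkin, Muehlebach and Moulines~\cite{STMM} using a non-smooth exact penalty, and by Ablin, Vary, Gao and Absil~\cite{AVGA} using a Fletcher-type augmented Lagrangian.
Later analyses cover random constraints~\cite{VAGA}, adaptive step-sizes~\cite{GF} and modified updates~\cite{ZHLLW,ZDGY}.
The proof of~\cite{STMM} is the simplest we know, and the closest to ours.

These analyses treat $\Delta(X_k)$ as an error of unknown sign. Our starting point is that, for small steps, \textbf{it is positive semi-definite}.
Its norm is therefore at most its trace, which is $\|X_k\|^2-p$. This lets us use the Lyapunov function
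\begin{equation}
\label{eq:F}
\boxed{F_\eta(X)\triangleq f(X)+\frac{\|X\|^2-p}{8\eta}=f(X)+\frac{\tr\Delta(X)}{8\eta}}\enspace.
\end{equation}
It is as regular as $f$. Since its weight is of order $1/\eta$, the fact that it decreases already forces $\|\Delta(X_k)\|=O(\eta)$, so no separate argument is needed to keep the iterates near $\Op$.
The contribution is this proof; we do not claim the rates as new.

Two of the ingredients have precedents elsewhere.
In the numerical analysis of harmonic maps, it is classical that a tangent step can only lengthen a unit vector~\cite{Alouges}, and Bartels~\cite{Bartels} bounds the constraint violation of projection-free schemes by the step-size times the initial energy.
Adding a multiple of $\|X\|^2$, which is constant on the manifold, is a standard device in generalized power methods~\cite{JNRS}.
We have not seen the sign of $\Delta(X_k)$ or the function~\eqref{eq:F} used for the landing algorithm.

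Section~\ref{sec:prelim} fixes the constants. Section~\ref{sec:analysis} contains the complete proof, followed by a comparison with the earlier ones.

\medskip
\noindent\textbf{Notation}: We write $\Skew(M)=\frac12(M-M^\top)$ and $\Sym(M)=\frac12(M+M^\top)$.
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Frobenius product and norm, and $\|\cdot\|_\op$ to the operator norm.
For symmetric matrices, $U\succeq V$ means that $U-V$ is positive semi-definite.
We abbreviate $\Delta_k=\Delta(X_k)$, and omit the argument $X$ when it is clear.

\section{Preliminaries}
\label{sec:prelim}

We only use $f$ on the convex compact set $\B\triangleq\{X\mid\|X\|_\op\le2\}$.
Let $L$ be a Lipschitz constant of $\nabla f$ on $\B$, and set
\begin{equation}
\label{eq:constants}
G\triangleq\max_{X\in\B}\|\nabla f(X)X^\top\|_\op,\qquad
\Gamma\triangleq f(X_0)-\min_{\B}f,\qquad
\delta\triangleq\frac1{8\max(\lambda,L,G,\Gamma)}.
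\end{equation}
Progress is measured by the residual
\[
R(X)\triangleq\|\psi+\lambda\Delta\|^2=\|\psi\|^2+\lambda^2\|\Delta\|^2,
\]
where the equality holds because $\psi$ is skew-symmetric and $\Delta$ is symmetric.
The zeros of $R$ are the critical points of~\eqref{eq:problem}.
Since $XX^\top=I_p+\Delta$,
\begin{equation}
\label{eq:basic}
\|\Delta\|\le1\quad\Longrightarrow\quad\|X\|_\op^2\le2\quad\text{and}\quad\|\Lambda\|^2\le2R.
\end{equation}

We rely on two textbook facts.
First, if $U,V\succeq0$, then $\langle U,V\rangle\ge0$ and $\|U\|\le\tr U$.
The second is the \emph{descent lemma}: if $\nabla F$ is $\ell$-Lipschitz on a convex set containing $X$ and $Y$, then
$F(Y)\le F(X)+\langle\nabla F(X),Y-X\rangle+\frac\ell2\|Y-X\|^2$.

\section{Analysis of the landing algorithm}
\label{sec:analysis}

In the next two propositions we study a single step
\[
X_+=X-\eta\Lambda(X),\qquad\text{where }\|\Delta(X)\|\le1\text{ and }0<\eta\le\delta.
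\]

\subsection{Positivity property}

\begin{proposition}[The sign of $\Delta$ is preserved]
\label{prop:sign}
If $\Delta(X)\succeq0$, then $\Delta(X_+)\succeq0$.
More generally, if $\Delta(X)\succeq-sI_p$ with $s\in[0,1]$, then $\Delta(X_+)\succeq-s\big(1-2\eta\lambda(1-s)\big)I_p$.
\end{proposition}

\begin{proof}
For a square matrix $Y$, the matrices $YY^\top$ and $Y^\top Y$ have the same eigenvalues, so we may work with $Q=X^\top X$.
We have $X^\top\Lambda=X^\top\psi X+\lambda Q(Q-I_p)$, and the first term is skew-symmetric. Hence
\begin{equation}
\label{eq:gram}
X_+^\top X_+-I_p=(Q-I_p)(I_p-2\eta\lambda Q)+\eta^2\Lambda^\top\Lambda\ \succeq\ (Q-I_p)(I_p-2\eta\lambda Q).
\end{equation}
The eigenvalues of the last matrix are $(q-1)(1-2\eta\lambda q)$, where $q\in[1-s,2]$ is an eigenvalue of $Q$.
The first factor is at least $-s$, and the second lies in $[0,1-2\eta\lambda(1-s)]$.
\end{proof}

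The equality in~\eqref{eq:gram} is known: it underlies the safeguard of~\cite{AVGA} and is displayed in~\cite[Eq.~(4)]{ZDGY}.
There, $\eta^2\Lambda^\top\Lambda$ is an error term that has to be estimated. Here we drop it.
The case $s>0$ serves only to absorb the large initial steps in (B).

\subsection{Descent property}

\begin{proposition}[Descent with weight decay]
\label{prop:descent}
We have $X_+\in\B$, and there is a symmetric matrix $P$ with $\frac18I_p\preceq P\preceq\frac38I_p$ such that
\[
F_\eta(X_+)\le F_\eta(X)-\frac\eta2R(X)-\lambda\langle P,\Delta(X)\rangle.
\]
In particular, if $\Delta(X)\succeq0$, then $F_\eta(X_+)\le F_\eta(X)-\frac\eta2R(X)$.
\end{proposition}

\begin{proof}
First, $\|X_+\|_\op\le(1+\eta G+\eta\lambda)\sqrt2<2$.
Let $P=\frac14I_p+\eta\Sym(\nabla f(X)X^\top)$, which obeys the stated bounds because $\eta G\le\frac18$.
From $\nabla F_\eta(X)=\nabla f(X)+\frac1{4\eta}X$ we get $\eta\nabla F_\eta(X)X^\top=\eta\psi+\frac14\Delta+P$.
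Symmetric and skew-symmetric matrices are orthogonal, and $\frac14\ge\eta\lambda$, so
\[
\eta\langle\nabla F_\eta(X),\Lambda\rangle
=\big\langle\eta\psi+\tfrac14\Delta+P,\ \psi+\lambda\Delta\big\rangle
\ge\eta R+\lambda\langle P,\Delta\rangle.
\]
On $\B$, the gradient of $F_\eta$ is Lipschitz with constant $L+\frac1{4\eta}\le\frac1{2\eta}$.
The descent lemma gives the result, since its quadratic term is $\frac\eta4\|\Lambda\|^2\le\frac\eta2R$ by~\eqref{eq:basic}.
\end{proof}

\subsection{Global convergence}

It remains to sum these inequalities.

\begin{proposition}[Global convergence with a fixed step-size]
\label{prop:fixed}
Let $X_0\in\Op$ and $\eta_k=\eta\in(0,\delta]$. Then
\[
\N(X_k)\le16\,\Gamma^2\eta^2\quad\text{for all }k,\qquad\text{and}\qquad
\sum_{k\ge0}\Big(\|\psi(X_k)\|^2+4\lambda^2\N(X_k)\Big)\le\frac{2\Gamma}\eta.
\]
\end{proposition}

\begin{proof}
We show by induction that $X_k\in\B$, that $\Delta_k\succeq0$, and that
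\begin{equation}
\label{eq:energy}
f(X_k)+\frac{\tr\Delta_k}{8\eta}+\frac\eta2\sum_{j<k}R(X_j)\le f(X_0).
\end{equation}
This holds for $k=0$. If it holds for $k$, then $f(X_0)-f(X_k)\le\Gamma$, so
\[
\|\Delta_k\|\le\tr\Delta_k\le8\eta\Gamma\le1\qquad\text{and}\qquad\sum_{j<k}R(X_j)\le\frac{2\Gamma}\eta.
\]
Propositions~\ref{prop:sign} and~\ref{prop:descent} therefore apply to $X_k$, and give the three properties for $k+1$.
The last display contains both claims.
\end{proof}

Thus $\psi(X_k)\to0$ and $\N(X_k)\to0$, every limit point is critical for~\eqref{eq:problem}, and $\min_{j<k}R(X_j)\le2\Gamma/(\eta k)$.
Since $16\Gamma^2\eta^2\le2\Gamma\eta$, this proves (A), with any $C_1>2\Gamma$ and any $C_2>0$.

With decreasing step-sizes, the weight in $F_{\eta_k}$ grows, and the first steps may be large enough to give $\Delta_k$ negative eigenvalues.
The term $\langle P,\Delta\rangle$ pays for the growth, and Proposition~\ref{prop:sign} makes the negative eigenvalues die out.

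\begin{proposition}[Global convergence with decreasing step-sizes]
\label{prop:decreasing}
Let $c>0$ and $\alpha\in(0,1)$. Suppose that $\eta_k=ck^{-\alpha}$ and $\|\Delta_k\|\le\varepsilon<1$ for all large $k$. Then
\[
\N(X_k)=O(k^{-2\alpha})\qquad\text{and}\qquad\min_{j\le k}\|\psi(X_j)\|^2=O(k^{-(1-\alpha)}).
\]
\end{proposition}

\begin{proof}
Let $\gamma_k=(\eta_k^{-1}-\eta_{k-1}^{-1})/(8\lambda)$, which tends to $0$ because $\alpha<1$.
Fix $m$ such that, for $k\ge m$, the hypotheses hold, $\eta_k\le\delta$ and $0\le\gamma_k\le\frac18$.
By Proposition~\ref{prop:sign} and induction, for $k\ge m$,
\[
\Delta_k\succeq-s_kI_p,\qquad\text{where }s_k=\varepsilon\exp\Big(-2\lambda(1-\varepsilon)\sum_{m\le j<k}\eta_j\Big).
\]
The sum is of order $k^{1-\alpha}$, so $s_k$ decays faster than any power of $k$.

Let $E_k=F_{\eta_{k-1}}(X_k)$, so that $F_{\eta_k}(X_k)=E_k+\lambda\gamma_k\tr\Delta_k$.
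Proposition~\ref{prop:descent} gives a matrix $P_k$ with $0\preceq P_k-\gamma_kI_p\preceq I_p$ and
\[
E_{k+1}-E_k+\frac{\eta_k}2R(X_k)\le-\lambda\langle P_k-\gamma_kI_p,\Delta_k\rangle\le\lambda ps_k.
\]
Sum these inequalities, and use $\|\Delta_k\|\le\|\Delta_k+s_kI_p\|+ps_k\le\tr\Delta_k+2ps_k$:
\[
\frac{\|\Delta_k\|}{8\eta_{k-1}}+\frac12\sum_{m\le j<k}\eta_jR(X_j)
\le E_m-\min_\B f+\lambda p\sum_{j\ge m}s_j+\frac{ps_k}{4\eta_{k-1}}=O(1).
\]
Both terms on the left are non-negative, hence bounded.
The first gives $\|\Delta_k\|=O(k^{-\alpha})$, and the second gives $\min_{j\le k}R(X_j)=O(k^{-(1-\alpha)})$.
\end{proof}

Since $2\alpha\ge\alpha$ and $1-\alpha\ge\min(\frac\alpha2,1-\alpha)$, this proves (B).

\subsection{Comparison with earlier proofs}

\textbf{The original proof.}
In~\cite{AP}, a safe step-size rule confines the iterates. One recursion is then derived for $\N$ and another for $f$, and each is substituted into the other.
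This gives $\|\Delta_k\|=O(\sqrt\eta)$ instead of $O(\eta)$, which is the source of the exponents $\frac12$ in (A) and $\frac\alpha2$ in (B).

\medskip
\noindent\textbf{Augmented Lagrangian.}
The merit function of~\cite{AVGA} is
$f(X)-\frac12\langle\Sym(X^\top\nabla f(X)),X^\top X-I_p\rangle+\mu\N(X)$.
It contains $\nabla f$, so one has to differentiate the multiplier and control second derivatives of $f$.
Confinement comes from a separate safeguard lemma, together with a uniform lower bound on the safeguard.

\medskip
\noindent\textbf{Exact penalty.}
The merit function of~\cite{STMM} is $f+M\|\Delta\|$.
Even when it is specialized to $\Op$, that proof has three stages:
\begin{itemize}
\item[(i)] a perturbed contraction $\|\Delta_{k+1}\|\le(1-a\eta)\|\Delta_k\|+b\eta^2\|\Lambda(X_k)\|^2$, valid in a safe region;
\item[(ii)] a separate argument that the iterates remain in that region;
\item[(iii)] a descent estimate for $f$ with an error of order $\eta\|\Delta_k\|$, which is absorbed by adding $M$ times (i), for suitable $M$ and $\eta$.
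\end{itemize}
In the proof of Proposition~\ref{prop:fixed}, stage (i) is replaced by a sign, stage (ii) disappears, and stage (iii) becomes the descent lemma for a single smooth function.
The two approaches are related: $F_\eta$ is an exact penalty in the nuclear norm, restricted to the cone $\Delta\succeq0$, on which that norm is linear.

\paragraph{Discussion}
With a fixed step-size, the whole global analysis of the landing algorithm reduces to the energy inequality~\eqref{eq:energy}, with the explicit threshold~\eqref{eq:constants}.
The simplification uses two features of the setting of~\cite{AP}: the constraint is quadratic, and the initial point is feasible.
The results of~\cite{STMM,AVGA} are broader, since they allow any initial point in a safe region, rectangular matrices and stochastic gradients, and~\cite{STMM} treats general constraints.
The results of~\cite{AP} on the continuous flow and on local convergence are separate statements, which we neither use nor revisit.

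\appendix

\section{Notes on the safe region}
\label{app:safe}

This appendix explains the hypothesis $\|\Delta_k\|\le\varepsilon<1$ in (B). The proofs above do not depend on it.

\medskip
\noindent\textbf{Where it comes from.}
The hypothesis is not printed in the statement of~\cite{AP}.
It is imposed, through the safe rule, at the start of their fixed step-size proof, whose inequalities are then reused for decreasing step-sizes.
Their safe rule is stated with $\N$ but derived with $\|\Delta\|$.
We follow the derivation, since this is the normalization for which every $\varepsilon<1$ excludes singular matrices, as they require.

\medskip
\noindent\textbf{It cannot be dropped.}
Take $p=2$, $\lambda=1$, $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $f(X)=3\langle J,X\rangle$.
Run~\eqref{eq:landing} with $\eta_k=k^{-\alpha}$, starting at $k=1$ from $X_1=I_2$.
Each $\psi(X_k)$ is a multiple $\theta_kJ$ of $J$, so $X_kX_k^\top=r_kI_2$, with
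\[
r_{k+1}=r_k\Big(\big(1-\eta_k(r_k-1)\big)^2+\eta_k^2\theta_k^2\Big),\qquad r_2=10.
\]
If $r_k\ge3k+1$, then $\eta_k(r_k-1)\ge3$, so $r_{k+1}\ge4r_k\ge3(k+1)+1$.
By induction from $k=2$, we get $\N(X_k)\to\infty$.

\medskip
\noindent\textbf{It is automatic for small steps.}
Let $X_0\in\Op$, and let $(\eta_k)$ be positive and non-increasing with $\eta_0<\delta$.
Set $V_k=8\eta_k\big(f(X_k)-\min_\B f\big)+\tr\Delta_k$.
Suppose that $X_k\in\B$, $\Delta_k\succeq0$ and $V_k\le V_0$, as is the case for $k=0$.
Then $\|\Delta_k\|\le V_k\le8\eta_0\Gamma<1$, so Propositions~\ref{prop:sign} and~\ref{prop:descent} give $X_{k+1}\in\B$, $\Delta_{k+1}\succeq0$ and
\[
V_{k+1}\le8\eta_k\big(F_{\eta_k}(X_{k+1})-\min_\B f\big)\le8\eta_k\big(F_{\eta_k}(X_k)-\min_\B f\big)=V_k.
\]
Hence $\|\Delta_k\|\le8\eta_0\Gamma<1$ for all $k$.
For instance, with $\eta_0=\delta/2$ and $\eta_k=\min(\delta/2,k^{-\alpha})$, the conclusion of Proposition~\ref{prop:decreasing} holds with no assumption on the iterates.

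\end{document}
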